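# Sparsification of the origin–destination matrix in the Beckmann model and the stable dynamics model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Beckmann and stable dynamics models, demand enters the dual problem only through a weighted sum of shortest-path lengths over origin–destination (OD) pairs. Randomized methods resample this sum at every iteration. We ask whether it can be thinned out once, so that the same sparse OD matrix serves for all arc costs and all networks of a given size. For $n$ zones, networks with at most $m$ arcs and accuracy $\varepsilon$ relative to the round-trip cost, the worst-case number of pairs needed is
$$\Theta\big(\min\{n^2,\ n\sqrt{m\ln m}/\varepsilon\}\big).$$
Knowing the network in advance saves at most a factor $\sqrt{\ln m}$ in the worst case. For planar networks the answer drops to $\min\{n^2,n/\varepsilon^2\}$, up to logarithmic factors. We also derive error bounds for equilibria computed from the sparse matrix.

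## 1. Introduction

Gasnikov, Dvurechensky, Dorn and Maximov [1] find traffic equilibria by optimizing a dual function that contains the sum $\sum_w d_wT_w(t)$. Here $d_w$ is the demand of the OD pair $w$, and $T_w(t)$ is its shortest-path length under arc times $t$. Their "randomization of the sum" draws a fresh pair, or a fresh origin, at each step. They also note that the appeal of the direct linear programming approach depends on the number of pairs. This suggests a question about the model itself: *how many reweighted OD pairs reproduce the sum for all $t$ simultaneously?* Such a matrix could be prepared once and reused when tolls, capacities or the roads themselves change.

In practice, OD pairs are removed by heuristics, see for example [2]. The closest rigorous results we know concern the average distance, that is, the case of equal demands. For one fixed metric, $O(n/\varepsilon^2)$ random pairs suffice [3, 4]. Sets of pairs that work for a whole family of metrics were introduced in [4] as universal approximators. Eskenazis, Mendel and Naor [5] showed that, for the family of all metrics, $o(n^2)$ pairs cannot give a factor below 4, whereas $O(n)$ pairs give a constant factor on typical regular graphs.

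For general demands and symmetric times, cut sparsifiers [6] together with the flow–cut gap give a factor $O(\log n)$. Sparsification of sums of norms [7] does not apply, since $T_w$ is concave in $t$. We know of no earlier subquadratic bound with accuracy $\varepsilon$ uniformly in $t$, even for planar networks.

In Section 2 we define sparsifiers of the OD matrix and show what they preserve in the two models.

In Section 3 we construct sparsifiers for arbitrary networks, of size optimal up to a constant factor. The main new step is Lemma 1: after weighting by the demands, all distance matrices lie close in Euclidean norm to one subspace of small dimension. We combine it with Rothvoss's Gaussian projection [8] and the iterated partial coloring of Reis and Rothvoss [9]. Bounds of a similar shape, with logarithmic losses, are known for preserving a finite list of values of a Laplacian quadratic form [10, 11].

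In Section 4 we show that almost linearly many pairs suffice for planar networks. Section 5 compares the bounds. The lower bounds are proved in the Appendix.

## 2. Sparsifiers of the OD matrix in the Beckmann and stable dynamics models

Let $Z$ be a set of $n\ge2$ zones. A *network* is a strongly connected directed graph $\Gamma=(V,E)$ with $Z\subseteq V$. If it has at most $m$ arcs, then $n\le|V|\le m$. An *OD matrix* is a nonnegative matrix $d=(d_{uv})_{u,v\in Z}$ with zero diagonal. Its support is denoted by $W(d)$, and its *size* is $|W(d)|$.

For $t\in\mathbb R_+^E$, let $T=T(t)$ be the matrix of shortest-path lengths between zones. It is a *quasi-metric*: it is nonnegative, has zero diagonal and satisfies the triangle inequality. Put $\hat T=T+T^{\top}$ and
$$C_d(T)=\sum_{u,v}d_{uv}T_{uv},\qquad \hat C_d(T)=\sum_{u,v}d_{uv}\hat T_{uv}.$$
These are the one-way and round-trip costs. We also write them as $C_d(t)$ and $\hat C_d(t)$.

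An OD matrix $d'$ is an *$\varepsilon$-sparsifier of $d$ for $\Gamma$* if
$$|C_{d'}(t)-C_d(t)|\le\varepsilon\,\hat C_d(t)\qquad\text{for all }t\ge0. \tag{1}$$
If either $d$ or $T$ is symmetric, then $\hat C_d=2C_d$, and (1) is an ordinary relative error bound.

**Remark 1.** In general $\hat C_d$ cannot be replaced by $C_d$. Split $Z$ into halves $A,B$, and let $d$ be the indicator of $A\times B$. Join two junctions $h_1,h_2$ to all zones in both directions. Give time 0 to the arcs $A\to h_i$ and $h_i\to B$, and time 1 to the others. Then $C_d=0$, so a matrix $d'$ with one-way relative error below 1 is supported on $A\times B$. Now raise the times of $a\to h_1$ and $h_2\to b$ to 1. The only positive distance in $A\times B$ becomes $T_{ab}$, so $d'_{ab}>0$. Thus all $n^2/4$ pairs are needed.

Nor can whole origins be discarded, as they are in a step of Variant 2 of [1]. Take unit demands on a star, with time 1 on the arc leaving zone $u$ and time 0 elsewhere. For $\varepsilon<1/2$, (1) forces row $u$ of $d'$ to be nonzero.

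Let each arc have a closed, convex, nondecreasing function $\sigma_e:[0,\infty)\to[0,\infty]$ with $\sigma_e(0)=0$. In the Beckmann model, $\sigma_e(f)=\int_0^f\tau_e(z)\,dz$. In the stable dynamics model, $\sigma_e(f)=\bar t_ef$ for $f\le\bar f_e$, and $\sigma_e(f)=\infty$ otherwise. Intermediate models have arcs of both kinds.

Let $\Delta(d)$ be the polytope of arc flows that route $d$ along simple paths. Then $C_d(t)=\min_{f\in\Delta(d)}\langle t,f\rangle$, and convex duality gives, as in [1],
$$\Psi_*(d):=\min_{f\in\Delta(d)}\sum_e\sigma_e(f_e)=\sup_{t\ge0}\Big\{C_d(t)-\sum_e\sigma_e^*(t_e)\Big\}. \tag{2}$$
An *equilibrium* is a pair $f\in\Delta(d)$, $t\ge0$ with $t_e\in\partial\sigma_e(f_e)$ and $\langle t,f\rangle=C_d(t)$. We call the network *two-way* if its arcs come in opposite pairs, with the same $\sigma_e$ on both arcs of a pair.

**Theorem 1.** *Let $d'$ be an $\varepsilon$-sparsifier of $d$ for $\Gamma$, with $\varepsilon<1/2$, and let the $\sigma_e$ be any functions as above.*

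*(a) Equilibria $(f,t)$ for $d$ and $(f',t')$ for $d'$ satisfy*
$$0\le\langle t-t',f-f'\rangle\le\varepsilon\big(\hat C_d(t)+\hat C_d(t')\big).$$

*(b) If $d$ is symmetric or the network is two-way, then*
$$\Psi_*\big((1-2\varepsilon)d\big)\le\Psi_*(d')\le\Psi_*\big((1+2\varepsilon)d\big).$$

**Proof.** (a) The left inequality is monotonicity of the subdifferential. For the right one, add the inequalities
$$\langle t,f-f'\rangle\le C_d(t)-C_{d'}(t),\qquad \langle t',f'-f\rangle\le C_{d'}(t')-C_d(t')$$
and apply (1).

(b) For symmetric $d$, substitute (1) into (2). In a two-way network, let $t^{\top}$ be obtained from $t$ by exchanging the times of opposite arcs. Then $\hat C_d(t)=C_d(t)+C_d(t^\top)$. The exchange does not change $\sum_e\sigma_e^*(t_e)$, so in (2) we may replace $C_d(t)$ by $M_d(t)=\max\{C_d(t),C_d(t^\top)\}$. By (1), $|M_{d'}-M_d|\le2\varepsilon M_d$. □

Consider, for example, the BPR costs $\tau_e(f)=\bar t_e(1+\gamma(f/\bar f_e)^{1/\mu})$ with $0<\mu\le1$. Part (a) bounds the flow error
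$$\gamma\sum_e\bar t_e\bar f_e\,\big|(f_e-f'_e)/\bar f_e\big|^{1+1/\mu},$$
and part (b) preserves $\Psi_*$ within factors $(1\pm2\varepsilon)^{1+1/\mu}$. In the stable dynamics model, part (b) preserves the largest feasible multiple of the demand within factors $(1\pm2\varepsilon)^{-1}$.

## 3. The Gaussian projection method for arbitrary networks

The method never looks at the network. It perturbs the demands only in directions orthogonal to the subspace given by the following lemma. For a quasi-metric $T$, put
$$y(T)=(d_wT_w)_{w\in W(d)}.$$

**Lemma 1.** *For every OD matrix $d$ and integer $k\ge1$ there is a subspace $\mathcal L\subseteq\mathbb R^{W(d)}$ with*
$$\dim\mathcal L\le2(k-1)n+8n^2/k$$
*such that every quasi-metric $T$ satisfies*
$$\operatorname{dist}_2(y(T),\mathcal L)\le8\,\hat C_d(T)/k .$$

**Proof.** *Heavy pairs.* Put $a_{uv}=d_{uv}+d_{vu}$. For $\lambda>0$, call $U\subseteq Z$ *$\lambda$-rich* if each $u\in U$ has at least $k$ other zones $v\in U$ with $a_{uv}\ge\lambda$. Let $q_u$ be the largest $\lambda$ for which $u$ lies in a $\lambda$-rich set, and put $q_u=0$ if there is none. These numbers are found by computing the $k$-cores of the graphs $\{a_{uv}\ge\lambda\}$.

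Call $\{u,v\}$ *heavy* if $a_{uv}>\min\{q_u,q_v\}$. The graph of heavy pairs has no subgraph of minimum degree at least $k$. Indeed, if $\{u,v\}$ were a lightest edge of such a subgraph, then the vertex set of the subgraph would be $a_{uv}$-rich, giving $q_u,q_v\ge a_{uv}$. Deleting vertices of minimum degree one at a time shows that there are at most $(k-1)n$ heavy pairs.

Let $Z_+=\{u:q_u>0\}$. Every $(u,v)\in W(d)$ that is not heavy satisfies
$$u,v\in Z_+,\qquad d_{uv}\le\sqrt{q_uq_v}. \tag{3}$$

*Averaging.* For $u\in Z_+$, the definition of $q_u$ provides a set $J(u)$ of $k$ zones $v$ with $a_{uv}\ge q_u$ and $q_v\ge q_u$. From now on matrices are indexed by $Z_+$. Put $P_{uv}=1/k$ for $v\in J(u)$ and $P_{uv}=0$ otherwise. Let $r_u=\sum_vP_{uv}\hat T_{uv}$. Then
$$\sum_uq_ur_u\le\frac1k\sum_{u,v}a_{uv}\hat T_{uv}\le\frac{2\hat C_d(T)}k .$$

The entry $X_{uv}$ of $X=(I-P)T(I-P)^\top$ is the average of
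$$T_{uv}-T_{u'v}-T_{uv'}+T_{u'v'}$$
over $u'\in J(u)$ and $v'\in J(v)$. By the triangle inequality,
$$T_{uv}-T_{u'v}\in[-T_{u'u},T_{uu'}],\qquad T_{u'v'}-T_{uv'}\in[-T_{uu'},T_{u'u}].$$
So the four-term expression has absolute value at most $\hat T_{uu'}$, and in the same way at most $\hat T_{vv'}$. Hence $X_{uv}^2\le r_ur_v$. With $Q=\operatorname{diag}(\sqrt{q_u})$, this gives
$$\|QXQ\|_F\le\sum_uq_ur_u\le2\hat C_d(T)/k. \tag{4}$$

*Inverting the averaging.* Put $Y=QTQ$ and $\tilde P=QPQ^{-1}$, so that $QXQ=(I-\tilde P)Y(I-\tilde P)^\top$. The nonzero entries of $\tilde P$ equal $\sqrt{q_u/q_v}/k\le1/k$, so $\|\tilde P\|_F^2\le n/k$. Separating the singular values larger than $1/2$ gives
$$\tilde P=L+S,\qquad\operatorname{rank}L\le4n/k,\qquad\|S\|_{\rm op}\le1/2 .$$

Let $A=(I-S)^{-1}$ and $F=AL$. Then $\|A\|_{\rm op}\le2$ and $A(I-\tilde P)=I-F$. Therefore
$$Y-A(QXQ)A^\top=FY+(Y-FY)F^\top .$$
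The right side belongs to the space $\mathcal M$ of all matrices $FY_1+Y_2F^\top$. This space does not depend on $T$, and $\dim\mathcal M\le2n\operatorname{rank}F\le8n^2/k$. By (4), the Frobenius distance from $Y$ to $\mathcal M$ is at most $8\hat C_d(T)/k$.

Finally, define a linear map $\Pi$ from matrices to $\mathbb R^{W(d)}$. It multiplies each non-heavy entry $(u,v)\in W(d)$ by $d_{uv}/\sqrt{q_uq_v}$ and puts zeros in the heavy coordinates. By (3), $\Pi$ is a contraction. The vector $\Pi Y$ agrees with $y(T)$ outside the heavy coordinates. Take $\mathcal L$ to be the span of $\Pi\mathcal M$ and the at most $2(k-1)n$ heavy coordinate vectors. □

The method takes as input $d$ and a target size $s\ge24n^{3/2}$.

**Initial iteration.** *Put $d^0=d$.*

**Iterations $j=0,1,2,\dots$** *Let $N=|W(d^j)|$. If $N\le s$, return $d'=d^j$. Otherwise:*

1. *Take the subspace of Lemma 1 for $d^j$ and $k=\lfloor N/(10n)\rfloor$. Enlarge it by the $2n$ vectors obtained from $d^j$ by keeping one row or one column. Call the result $\mathcal L_j$.*
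2. *Draw $g\sim\mathcal N(0,16I_N)$, and let $x=x(g)$ be its Euclidean projection onto $[-1,1]^N\cap\mathcal L_j^\perp$. Repeat until at least $N/16$ coordinates of $x$ equal $-1$.*
3. *Put $d^{j+1}_w=(1+x_w)d^j_w$.*

Since $k\ge N/(20n)$ and $N^2\ge576n^3$, we have
$$\dim\mathcal L_j\le2kn+8n^2/k\le N/5+160n^3/N\le N/2 .$$

Step 2 is the rounding of [8]. We analyze it with the divergence identity familiar from shape-restricted regression [12].

**Lemma 2.** *Each trial in Step 2 succeeds with probability at least $1/15$. For every fixed $y\in\mathbb R^N$ and $\lambda>0$, the accepted vector $x$ satisfies*
$$\mathbb P\big(|\langle x,y\rangle|>4\lambda\operatorname{dist}_2(y,\mathcal L_j)\big)\le30e^{-\lambda^2/2}.$$

**Proof.** The map $g\mapsto x(g)$ is odd, 1-Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the direction space of the smallest face containing $x(g)$. If $\nu$ coordinates of $x(g)$ equal $\pm1$, this face has dimension at least $N/2-\nu$. Gaussian integration by parts gives
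$$16\,\mathbb E(N/2-\nu)\le16\,\mathbb E\operatorname{div}x(g)=\mathbb E\langle g,x(g)\rangle\le\mathbb E\|g\|_1\le4N .$$
Thus $\mathbb E\nu\ge N/4$. By symmetry, the expected number of coordinates equal to $-1$ is at least $N/8$. This number never exceeds $N$, so it is at least $N/16$ with probability at least $1/15$.

Since $x(g)\perp\mathcal L_j$, the function $\langle x(g),y\rangle$ has Lipschitz constant at most $\operatorname{dist}_2(y,\mathcal L_j)$. It is odd, so its mean is zero. Gaussian concentration gives the tail bound $2e^{-\lambda^2/2}$. Conditioning on acceptance multiplies this by at most 15. □

To apply Lemma 2 to all networks we need a finite list of distance matrices. The size of the list must not depend on the spread of the demands.

**Lemma 3.** *Let $d\ne0$ and $m\ge n$. There is a set $\mathcal T_m$ of at most $m^{10m}$ quasi-metrics, each with $\hat C_d\le1$, with the following property. If $T$ comes from a network with at most $m$ arcs and $\hat C_d(T)\le1$, then $\|y(T)-y(T')\|_1\le1/n$ for some $T'\in\mathcal T_m$.*

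**Proof.** Round each $t_e$ down to an element $t'_e$ of the grid
$$\{\,i/(m^4d_w):\ w\in W(d),\ i=0,1,\dots,m^4\,\}.$$
Let $T'=T(t')$, so that $T'\le T$. For each $w\in W(d)$ we have $T_w\le1/d_w$ and
$$t'_e\ge\min\{t_e,1/d_w\}-1/(m^4d_w).$$
Summing along any simple path for $w$ gives $T'_w\ge T_w-1/(m^3d_w)$. Hence $\|y(T)-y(T')\|_1\le n^2/m^3\le1/n$.

Let $\mathcal T_m$ consist of all matrices $T'$ obtained in this way. Number the vertices by integers not exceeding $m$, with the zones first. The grid has at most $2m^6$ elements. Each of $m$ possible arcs is either absent or specified by its two ends and a grid element. So $|\mathcal T_m|\le(2m^8+1)^m\le m^{10m}$. □

**Theorem 2.** *The method makes $O(\ln n)$ projections in expectation. Its output $d'$ has size at most $s$, satisfies $W(d')\subseteq W(d)$, and has the same row and column sums as $d$.*

*There is an absolute constant $K$ such that the following holds with probability at least $1-2^{-n}$. For every $m\ge n$ with*
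$$\varepsilon_m:=Kn\sqrt{m\ln m}/s\le1,$$
*the matrix $d'$ is an $\varepsilon_m$-sparsifier of $d$ for all networks with at most $m$ arcs.*

**Proof.** The sizes $N_j=|W(d^j)|$ satisfy $N_{j+1}\le15N_j/16$. Together with Lemma 2 and the choice of $\mathcal L_j$, this proves the first paragraph.

Condition on $d^j$, and define $y(T)$ and $\mathcal T_m$ using $d^j$. Apply Lemma 2 with $\lambda=\sqrt{40m\ln m}$ to $y(T')$, for every $m\ge n$ and every $T'\in\mathcal T_m$. There are at most $n^2$ iterations, so the total failure probability is at most
$$30n^2\sum_{m\ge n}m^{10m}m^{-20m}\le2^{-n}.$$
Assume that no failure occurs.

Let $T$ come from a network with at most $m$ arcs, and suppose that $\hat C_{d^j}(T)=1$. Lemmas 1 and 3, together with $\|x\|_\infty\le1$ and $k\le n$, give
$$|C_{d^{j+1}}(T)-C_{d^j}(T)|=|\langle x,y(T)\rangle|\le\frac{32\lambda}k+\frac1n\le\frac{33\lambda}k .$$
If $\hat C_{d^j}(T)=0$, the difference is zero. By homogeneity, in all cases
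$$|C_{d^{j+1}}(T)-C_{d^j}(T)|\le\theta_j\hat C_{d^j}(T),\qquad\theta_j=4200\,n\sqrt{m\ln m}/N_j. \tag{5}$$

The matrix $T^\top$ comes from the reversed network and has the same round-trip cost. So (5) also gives $\hat C_{d^{j+1}}(T)\le(1+2\theta_j)\hat C_{d^j}(T)$.

Every executed iteration has $N_j>s$, so $\sum_j1/N_j\le16/s$. Take $K=64\cdot4200$. Then $\theta:=\sum_j\theta_j\le\varepsilon_m/4\le1/4$. Summing (5), we obtain
$$|C_{d'}(T)-C_d(T)|\le\theta e^{2\theta}\hat C_d(T)\le\varepsilon_m\hat C_d(T).\qquad\square$$

Theorem 4(a) in the Appendix gives a matching lower bound, so we have the following.

**Corollary.** *Let $m\ge8n$ and $0<\varepsilon\le1/200$. Let $s(n,m,\varepsilon)$ be the least $s$ such that every OD matrix on $n$ zones has an $\varepsilon$-sparsifier of size at most $s$ common to all networks with at most $m$ arcs. Then, with absolute implied constants,*
$$s(n,m,\varepsilon)=\Theta\big(\min\{n^2,\ n\sqrt{m\ln m}/\varepsilon\}\big).$$

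## 4. One-time randomization of the sum for planar networks

In this section the demands are integers, and $D=\sum_wd_w\ge1$ is the total number of trips. A network is *planar* if its underlying undirected graph is planar. Neither the demands nor the arc times need be symmetric.

We use two published results.

**Distance labels** (Thorup [13]). Consider a planar digraph with at most $m$ vertices and arc lengths in $\{0,\dots,M\}$, and let $0<\delta\le1$. Its vertices can be given labels of $O(\delta^{-1}\log^3(mM/\delta))$ bits so that a fixed decoder finds the distance from $u$ to $v$, within a factor $1+\delta$, from the labels of $u$ and $v$ alone.

**Product flow–cut inequality** (Leighton and Rao [14]). Let $H$ be an undirected graph on at most $n$ vertices, with edge weights $a_{uv}$ and weighted degrees $D_u$. Suppose that its conductance is at least $\varphi$. This means that every cut has weight at least $\varphi$ times the smaller of the volumes of its sides, where volume is the sum of degrees. Then every symmetric quasi-metric $R$ satisfies
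$$\frac{\sum_{u,z}D_uD_zR_{uz}}{\sum_zD_z}\le O(\varphi^{-1}\log n)\sum_{\{u,v\}\in H}a_{uv}R_{uv}. \tag{6}$$

**Theorem 3.** *Let $m\ge n$ and $0<\varepsilon\le1/2$. Every integer OD matrix $d$ has an $\varepsilon$-sparsifier that is supported in $W(d)$, is common to all planar networks with at most $m$ arcs, and has size*
$$O\big(n\varepsilon^{-2}\ln^{14}(mD/\varepsilon)\big).$$

**Proof.** Let $\eta\le1/2$ be a power of two, and put $\Lambda=\ln(mD/\eta)$ and $\rho=\Lambda^3/\eta^2$. We construct a sparsifier of size $O(n\rho\Lambda)$ and accuracy $O(\eta\Lambda^5)$. The theorem follows on taking $\eta$ of order $\varepsilon/\ln^5(mD/\varepsilon)$ with a small enough constant.

*Decomposition.* This step and the sampling rule follow Spielman and Teng [15]. Consider the graph on $Z$ with weights $a_{uv}=d_{uv}+d_{vu}$, and put $\varphi=1/(4\log_2(2D))$. Repeatedly split a part along a cut whose weight is less than $\varphi$ times the smaller volume. Volumes are measured in the graph before any splitting.

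A non-isolated vertex is on the smaller side at most $\log_2(2D)$ times, so at most half of the total weight is cut. The subgraphs induced by the final parts have conductance at least $\varphi$. Repeat the procedure on the graph of cut edges. This partitions the edges into graphs $H$ of conductance at least $\varphi$, and each zone belongs to $O(\Lambda)$ of them.

*Sampling.* Suppose that $\{u,v\}\in H$, and let $D_u$ denote degrees in $H$. Keep $(u,v)\in W(d)$ with probability
$$p_{uv}=\min\{1,\ \rho\,d_{uv}/\min\{D_u,D_v\}\},$$
independently of the other pairs. If it is kept, put $d'_{uv}=d_{uv}/p_{uv}$.

The expected number of pairs kept in $H$ is at most
$$\rho\sum_{\{u,v\}\in H}a_{uv}(1/D_u+1/D_v)=\rho|V(H)|.$$
By Markov's inequality, the total size is $O(n\rho\Lambda)$ with probability at least $0.9$.

Fix $H$. Put $\xi_{uv}=d'_{uv}-d_{uv}$ on its edges and $\xi_{uv}=0$ elsewhere. These variables are independent and centered, and
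$$|\xi_{uv}|\le\min\{D_u,D_v\}/\rho,\qquad\mathbb E\xi_{uv}^2\le d_{uv}\min\{D_u,D_v\}/\rho. \tag{7}$$
By Bernstein's inequality, with probability at least $0.9$ we have, for all $H$ and $u$,
$$\Big|\sum_v\xi_{uv}\Big|+\Big|\sum_v\xi_{vu}\Big|=O(\eta D_u),\qquad\sum_v\big(|\xi_{uv}|+|\xi_{vu}|\big)=O(D_u). \tag{8}$$
The second bound follows from the first, because $|\xi_{uv}|\le\xi_{uv}+2d_{uv}$.

*Reduction to detours.* Let $T$ come from a planar network with at most $m$ arcs. By (6) there is $z\in V(H)$ such that, with $r_u=\hat T_{uz}$,
$$\Phi:=\sum_uD_ur_u=O(\Lambda^2)\sum_{\{u,v\}\in H}a_{uv}\hat T_{uv}. \tag{9}$$
Write $T_{uv}=T_{uz}+T_{zv}-G_{uv}$. The triangle inequality gives $0\le G_{uv}\le\min\{r_u,r_v\}$. By (8), the terms $T_{uz}+T_{zv}$ contribute $O(\eta\Phi)$ to $\langle\xi,T\rangle$. It remains to bound $\langle\xi,G\rangle$.

Group the vertices with $r_u>0$ into classes by rounding $D_u$ and $r_u$ up to powers of two. For a class $X$, denote the rounded values by $D_X$ and $r_X$, and put $V_X=|X|D_X$. Then $\sum_XV_Xr_X\le4\Phi$.

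*Successive approximations.* Take an ordered pair of classes $(X,Y)$, and put $r=\max\{r_X,r_Y\}$ and $r'=\min\{r_X,r_Y\}$. If $r'\le\eta r$, call the whole block $G|_{X\times Y}$ a *remainder*.

Otherwise, for $\delta=r'/r,\ r'/(2r),\dots,\eta$, we define matrices $G^\delta$ on $X\times Y$ whose entries differ from those of $G$ by at most $\delta r$. The first of them is zero. For each of the others, divide the arc times by $r$, cap them at 2, and round them up to multiples of $\delta/(8m)$. For $u\in X$ and $v\in Y$, the scaled distances $T_{uz}/r$, $T_{zv}/r$, $T_{uv}/r$ are at most 2. So capping and rounding change them by at most $\delta/8$. Labels with factor $1+\delta/24$ then determine each of them within $\delta/4$. Use these estimates to define $G^\delta$.

The block $G|_{X\times Y}$ is now the sum of the *increments* $G^\delta-G^{2\delta}$ and the *remainder* $G-G^\eta$. In both cases the entries of the remainder are at most $\eta r\le2\eta(r_u+r_v)$ in absolute value. By (8), all remainders together contribute $O(\eta\Phi)$.

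*Increments.* The matrix $(G^\delta-G^{2\delta})/r$ has entries at most $3\delta$ in absolute value. It is determined by the labels of $X\cup Y\cup\{z\}$ at no more than two accuracies. So it belongs to a list, depending only on $(X,Y,\delta)$, with $e^{O(\kappa)}$ members, where
$$\kappa=(|X|+|Y|)\Lambda^3/\delta .$$

Put $\beta=\min\{D_X,D_Y\}/\rho$. By (7), the variables $\xi_{uv}$ on $X\times Y$ are bounded by $\beta$, and their total variance is at most $\beta\min\{V_X,V_Y\}$.

Apply Bernstein's inequality to every member of every list, with failure probability $e^{-K_1\kappa}$ for a large constant $K_1$. Here $X$ and $Y$ range over all nonempty vertex sets of constant rounded degree. There are at most $n^{|X|+|Y|}$ pairs of sets of given sizes, at most $n^2$ graphs $H$, and $O(\Lambda)$ values of $\delta$. So with probability at least $0.9$, simultaneously for all $H$, all $T$ and all increments,
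$$|\langle\xi,G^\delta-G^{2\delta}\rangle|=O\Big(\delta r\big(\sqrt{\kappa\beta\min\{V_X,V_Y\}}+\kappa\beta\big)\Big).$$

We have $\kappa\beta\le\eta^2(V_X+V_Y)/\delta$. We also have $r\sqrt\delta\le\sqrt{r_Xr_Y}$ and $\eta r<r'$. Hence the right side is
$$O\big(\eta r\sqrt{\delta V_XV_Y}+\eta^2r(V_X+V_Y)\big)=O\big(\eta(V_Xr_X+V_Yr_Y)\big).$$

Each class has $O(\Lambda^2)$ partners with $r'>\eta r$, and each pair of classes has $O(\Lambda)$ increments. Therefore $|\langle\xi,T\rangle|=O(\eta\Lambda^3\Phi)$.

Substituting (9) and summing over $H$ gives
$$|C_{d'}(T)-C_d(T)|=O(\eta\Lambda^5)\,\hat C_d(T).$$
The three events used above hold together with probability at least $0.7$. □

## 5. Conclusion

Table 1 collects the worst-case sizes of $\varepsilon$-sparsifiers for $m\ge8n$ and $\varepsilon\le1/200$. Absolute constants are omitted, and every entry is capped at $n^2$.

| Sparsifier must work for | Lower bound | Upper bound |
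|---|---|---|
| All networks with at most $m$ arcs | $n\sqrt{m\ln m}/\varepsilon$ | $n\sqrt{m\ln m}/\varepsilon$ |
| One given network with at most $m$ arcs | $n\sqrt m/\varepsilon$ | $n\sqrt{m\ln m}/\varepsilon$ |
| One or all planar networks with at most $m$ arcs | $n/\varepsilon^2$ | $n\varepsilon^{-2}\ln^{14}(mD/\varepsilon)$ |

**Table 1**

In [1] the number of arcs is proportional to the number of vertices. If a constant fraction of the vertices are zones and $\varepsilon$ is fixed, then about $n^{3/2}$ pairs are necessary and sufficient. For planar networks about $n$ pairs suffice. The factor $\sqrt{\ln m}$ in the second row and the logarithms in the third remain open.

These results concern the size of the model. The constants are too large for direct practical use. Since origins cannot in general be removed, the results also do not reduce the cost of an iteration that builds one shortest-path tree per origin.

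## Appendix

Here we prove the lower bounds in Table 1. Part (c) is an analogue of the known lower bound for cut sparsifiers [16]. The logarithm in part (a) comes from Lupanov's construction of rectifier networks [17].

**Theorem 4.** *Let $m\ge8n$ and $0<\varepsilon\le1/200$. For each of the following statements there is a symmetric OD matrix with entries in $\{0,1\}$ for which it holds.*

*(a) Every $\varepsilon$-sparsifier common to all networks with at most $m$ arcs has size $\Omega(\min\{n^2,n\sqrt{m\ln m}/\varepsilon\})$.*

*(b) For one fixed network with at most $m$ arcs, every $\varepsilon$-sparsifier has size $\Omega(\min\{n^2,n\sqrt m/\varepsilon\})$.*

*(c) For one fixed planar network with at most $3n$ arcs, every $\varepsilon$-sparsifier has size $\Omega(\min\{n^2,n/\varepsilon^2\})$.*

**Proof.** Put $b=\lfloor(200\varepsilon)^{-2}\rfloor\ge1$. An integer $1\le k\le n/2$ will be chosen separately in each case.

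Form $\lfloor n/(2k)\rfloor$ disjoint blocks of zones, each divided into sets $A,B$ of size $k$. Within each block put $d_{uv}=d_{vu}=1$ for $u\in A$, $v\in B$. All other demands are zero. Divide each $A$ into $g=\lceil k/b\rceil$ nonempty groups $A_i$ of size at most $b$.

Suppose that $d'$ has size less than $nk/8$. We show that it violates (1). In some block, $d'$ vanishes on at least $k^2/2$ pairs of $A\times B$. Fix this block.

*A set of pairs with large error.* Choose $S_i\subseteq A_i$ uniformly at random. For $v\in B$ put
$$Y_{iv}=\sum_{u\in S_i}(d_{uv}-d'_{uv}).$$
Up to an additive constant, $Y_{iv}$ is half of a sum of the numbers $d_{uv}-d'_{uv}$, $u\in A_i$, with independent random signs. Adding a constant to a symmetric random variable cannot decrease its mean absolute value.

Let $z_{iv}\le b$ be the number of zeros of $d'$ in $A_i\times\{v\}$. Khintchine's inequality with constant $1/\sqrt2$ gives
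$$\mathbb E|Y_{iv}|\ge\sqrt{z_{iv}/8}\ge z_{iv}/\sqrt{8b}.$$
Fix sets $S_i$ with $\sum_{i,v}|Y_{iv}|\ge k^2/\sqrt{32b}$. Keeping the terms of one sign, we obtain $M\subseteq\{1,\dots,g\}\times B$ with
$$\Big|\sum_{(i,v)\in M}Y_{iv}\Big|\ge\frac{k^2}{\sqrt{128b}}>16\varepsilon k^2. \tag{10}$$
Let $U$ be the set of pairs $(u,v)$ such that $u\in S_i$ and $(i,v)\in M$ for some $i$.

*Two vectors of arc times.* Each network below contains a hub joined to every zone in both directions. These $2n$ arcs get time 1 at the zones of the fixed block, and time 0 at all other zones.

The remaining arcs are called auxiliary. Among them we will *select* an acyclic subgraph that meets the zones only in arcs leaving $A$ and arcs entering $B$. It will contain a path from $u\in A$ to $v\in B$ exactly when $(u,v)\in U$.

In $t^0$, all auxiliary arcs have time 2. In $t^1$, selected arcs leaving $A$ have time 1, the other selected arcs have time 0, and unselected auxiliary arcs have time 2.

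Under $t^0$, all distances between zones are at most 2, and they equal 2 between distinct zones of the block. Under $t^1$, a path between zones that uses an auxiliary arc and is shorter than 2 must be a selected path from $A$ to $B$. Such a path has length 1. Hence $T(t^0)-T(t^1)$ is the indicator matrix of $U$.

Both round-trip costs are at most $8k^2$. So (1), applied to $t^0$ and $t^1$, contradicts (10).

It remains to build the auxiliary arcs and choose $k$. In each case the lower bound is $nk/8$.

(c) Take $k=\min\{\lfloor n/2\rfloor,b\}$, so that $g=1$. Give each block its own vertex $x$, with arcs $A\to x\to B$. Select the arcs from $S_1$ and the arcs to those $v$ with $(1,v)\in M$. The underlying graph consists of copies of $K_{2,2k}$ sharing the hub, and possibly pendant zones. It is planar, and the network has at most $3n$ arcs.

(b) Add vertices $x_1,\dots,x_g$ and $y_1,\dots,y_k$, *shared by all blocks*, with all arcs $x_i\to y_j$. In every block, add arcs from $A_i$ to $x_i$, and from $y_j$ to the $j$-th zone $v_j$ of $B$. For the fixed block, select the arcs $S_i\to x_i$, the arcs $y_j\to v_j$, and those arcs $x_i\to y_j$ with $(i,v_j)\in M$.

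The network does not depend on $d'$, and it has at most $3n+gk\le4n+k^2/b$ arcs. So we can take $k=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{mb/2}\rfloor\}$.

(a) Now the network may depend on $d'$, and all its auxiliary arcs are selected. Let $h=h(k)\ge1$ be the largest integer with $h2^h\le2k$. Then $4^h\ge(h+1)2^h>k$, so $h>\frac12\log_2k$.

Add vertices $x_i$ with arcs $S_i\to x_i$. Split $\{1,\dots,g\}$ into $\lceil g/h\rceil$ bundles of size at most $h$. For each bundle $I$ and each $J\subseteq I$, add a vertex $y_{I,J}$ with arcs from all $x_i$, $i\in J$. For each $I$ and each $v\in B$, add an arc $y_{I,J}\to v$, where $J=\{i\in I:(i,v)\in M\}$. Delete the auxiliary vertices that lie on no selected path from $A$ to $B$.

The resulting network is strongly connected and realizes $U$. Each bundle uses at most $h2^h+k\le3k$ arcs, so the total number of arcs is at most
$$2n+k+3k\lceil g/h\rceil\le4n+\frac{3k^2}{bh}.$$

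Take the largest $k\le n/2$ with $k^2\le mb\,h(k)/6$; the value $k=1$ qualifies. Then the network has at most $m$ arcs. If $k<\lfloor n/2\rfloor$, then
$$(k+1)^2>mb\,h(k+1)/6\ge m/6.$$
This gives first $h(k+1)=\Omega(\ln m)$, and then $k=\Omega(\sqrt{mb\ln m})$. In either case $k=\Omega(\min\{n,\sqrt{m\ln m}/\varepsilon\})$. □
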